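# Adaptive Relaxed ADMM without Saddle Points: Convergence Theory and Exact Safeguards

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers based on the alternating direction method of multipliers (ADMM) often tune their penalty and relaxation parameters as they run. The convergence theorems for adaptive relaxed ADMM (ARADMM) require a saddle point, summable penalty changes, and relaxation parameters tending to 1. We remove all three requirements. Under a joint condition on the two parameter sequences, the normalized residuals converge on every convex problem, and their limits are the minimal primal and dual infeasibility vectors. The condition is necessary and sufficient among safeguards that bound the penalty changes by a nonincreasing sequence. When the relaxation stays away from 2, the critical relative change at step $k$ has order $1/(k\log k)$. For piecewise linear-quadratic problems, feasible or not, the exact requirement is then only that the bound tend to zero.

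## 1. Introduction

A large class of models in learning and imaging can be written as
$$\min_{u,v}\ h(u)+g(v)\quad\text{subject to}\quad Au+Bv=b, \tag{1}$$
where $b\in\mathbb R^p$ and $h,g$ are closed proper convex functions, possibly taking the value $+\infty$. Given penalties $\tau_k$ and relaxation parameters $\gamma_k$, relaxed ADMM computes
$$\begin{aligned}
u_{k+1}&\in\arg\min_u\ h(u)+\tfrac{\tau_k}{2}\|b-Au-Bv_k+\lambda_k/\tau_k\|^2,\\
\tilde u_{k+1}&=\gamma_kAu_{k+1}+(1-\gamma_k)(b-Bv_k),\\
v_{k+1}&\in\arg\min_v\ g(v)+\tfrac{\tau_k}{2}\|b-\tilde u_{k+1}-Bv+\lambda_k/\tau_k\|^2,\\
\lambda_{k+1}&=\lambda_k+\tau_k(b-\tilde u_{k+1}-Bv_{k+1}).
\end{aligned}\tag{2}$$
We assume throughout that these minimizers exist.

Xu, Figueiredo, Yuan, Studer and Goldstein [1] introduced ARADMM, which adapts both parameters. Their Theorems 1 and 2 show that the residuals vanish if (1) has a saddle point and the parameters satisfy one of two summability conditions. Each condition forces $\sum_k(\gamma_k-1)<\infty$ and $\sum_k|\log(\tau_{k+1}/\tau_k)|<\infty$.

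An automatic solver does not know in advance whether a saddle point exists. The optimum may be unattained, or the constraints may be inconsistent. The iterates can then be unbounded, and there is no solution from which to measure their distance.

### 1.1 Overview & contributions

We determine how much adaptivity is safe when nothing is known about solvability. Section 3 states the assumptions, and Section 4 shows how to enforce them. Section 5 proves three results.

- **All convex problems (Theorem 1).** The normalized residuals converge if the penalty has bounded variation over certain windows of iterations determined by the relaxation. This strictly contains both theorems of [1].
- **Piecewise linear-quadratic problems (Theorem 2).** For penalties in a compact subset of $(0,\infty)$, it suffices that $\tau_{k+1}/\tau_k\to1$ and $\sup_k\gamma_k<2$.
- **Exactness (Theorem 3).** Neither restriction on the penalty changes can be weakened among nonincreasing safeguards. Beyond the first threshold, the residuals can be unbounded for a fixed problem with $p=4$, even though $\tau_k\to1$ and every constant penalty would drive them to zero.

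Section 6 discusses applications.

## 2. Related work

Summability conditions for adaptive penalties appear in He, Yang and Wang [2]. Lorenz and Tran-Dinh [3] and Atenas, Bauschke, Dao and Tam [4] prove convergence of Douglas–Rachford splitting (DRS) for stepsizes of bounded variation. Lin, Goulart and Furieri [5] allow matrix-valued penalty and relaxation parameters with summable changes. Nonsummable changes are treated by Tang and Toh [6] under partial strong convexity, and by Xiao and Razaviyayn [7], who bound the best residual assuming bounded iterates. These works concern problems that have solutions.

Without solutions, the known theory uses a fixed penalty. The DRS residual then tends to the minimal displacement vector, which Bauschke, Hare and Moursi [8] identified. Ryu, Liu and Yin [9] use it to analyze ADMM on pathological problems. Banjac, Goulart, Stellato and Boyd [10] split it into primal and dual infeasibility certificates for a class of problems with quadratic objectives, and Banjac [11] does so in general. We show that adaptive parameters produce the same limits, and find when they cease to do so.

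Several of our tools are classical. The DRS form of relaxed ADMM is due to Eckstein and Bertsekas [12]. Lemma 1 combines standard contraction estimates, the residual monotonicity of [13], and a change of stepsize as in [3, 4]. Lemma 2 is known [8, 11], and we include a short proof in the style of Brézis and Haraux. Linear convergence for piecewise linear-quadratic problems with fixed parameters is proved in [14]. The proof of Theorem 2 borrows the limiting-trajectory method from dynamical systems, and the counterexamples use parametric resonance.

## 3. Convergence theory

The residuals of [1] are $r_k=b-Au_k-Bv_k$ and $d_k=\tau_kA^TB(v_k-v_{k-1})$. We work with the *normalized residuals*
$$\rho_k=\frac{\lambda_{k+1}-\lambda_k}{\gamma_k\tau_k},\qquad \sigma_k=\frac{\tau_k}{\gamma_k}B(v_{k+1}-v_k).$$
By (2), they determine the usual ones:
$$r_{k+1}=\rho_k-\frac{\gamma_k-1}{\tau_k}\sigma_k,\qquad d_{k+1}=\frac{\tau_{k+1}}{\tau_k}\gamma_kA^T\sigma_k. \tag{3}$$

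The possible primal and dual constraint violations form the closed convex sets
$$\begin{aligned}\mathcal P&=\operatorname{cl}(b-A\operatorname{dom}h-B\operatorname{dom}g),\\
\mathcal D&=\operatorname{cl}\{\nu-\lambda:\ A^T\nu\in\operatorname{dom}h^*,\ B^T\lambda\in\operatorname{dom}g^*\}.\end{aligned}$$
Let $\rho^\star$ and $\sigma^\star$ be their elements of least norm. Both vanish if (1) and its dual are feasible, and in particular if a saddle point exists.

Throughout the paper,
$$1\le\gamma_k\le2,\qquad 0<\inf_k\tau_k\le\sup_k\tau_k<\infty.$$
The parameters may depend on the iterates in any way. Put
$$\delta_k=\Big|\log\frac{\tau_{k+1}}{\tau_k}\Big|,\qquad \kappa_k=\exp\delta_k,\qquad S_k=\sum_{j=0}^{k-1}\gamma_j(2-\gamma_j).$$
For a nonnegative sequence $\beta$, define the window sums
$$W_m(\beta)=\sum_{k\ge m,\ S_k\le m^2}\beta_k .$$
Since $S_k\le k$, the $m$th window contains $[m,m^2]$.

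**Assumption 1.** $S_k\to\infty$ and $\sup_mW_m(\delta)<\infty$.

A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

**Assumption 2.** The functions $h,g$ are PLQ, $\sup_k\gamma_k<2$, and $\delta_k\to0$.

Each assumption of [1] gives $\gamma_k\to1$. It also makes the changes of $\log\tau_k$ in one direction summable, and bounds $\log\tau_k$ in the other direction. Hence $\sum_k\delta_k<\infty$, and our Assumption 1 holds.

## 4. Safeguarded ARADMM

### 4.1 Splitting interpretation of relaxed ADMM

Define closed convex functions $F,G$ by
$$F^*(\nu)=h^*(A^T\nu),\qquad G^*(\mu)=g^*(-B^T\mu)+\langle\mu,b\rangle .$$
The optimality conditions of the first iteration show that these are proper. By [15, Theorem 16.3], $F$ and $G$ are the closures of $x\mapsto\inf_{Au=x}h(u)$ and $y\mapsto\inf_{b-Bv=y}g(v)$. Thus
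$$\mathcal P=\operatorname{cl}(\operatorname{dom}G-\operatorname{dom}F),\qquad \mathcal D=\operatorname{cl}(\operatorname{dom}F^*+\operatorname{dom}G^*).$$

A *state* is a pair $w=(y,\mu)$ with $\mu\in\partial G(y)$. For $\tau>0$, the map $z_\tau(w)=y+\mu/\tau$ is a bijection from the states onto $\mathbb R^p$. Taking $x=\operatorname{prox}_{F/\tau}(y-\mu/\tau)$ gives the unique $x$, $\nu$ and $e=e_\tau(w)$ with
$$\nu\in\partial F(x),\qquad y-x=e,\qquad \nu+\mu=\tau e. \tag{4}$$
A *run* is a sequence of states satisfying
$$z_{\tau_k}(w_{k+1})=z_{\tau_k}(w_k)-\gamma_ke_k,\qquad e_k=e_{\tau_k}(w_k). \tag{5}$$
The optimality conditions of (2) show that $(y_k,\mu_k)=(b-Bv_k,-\lambda_k)$, $k\ge1$, is a run, with $x_k=Au_{k+1}$. Runs exist from every state and for every pair of closed proper convex functions $F,G$. Lemmas 1–3 and the limits in Theorem 1 are proved in this generality.

Along a run, $\rho_k=(\mu_k-\mu_{k+1})/(\gamma_k\tau_k)$ and $\sigma_k=\tau_k(y_k-y_{k+1})/\gamma_k$. Monotonicity of $\partial G$ gives $\langle\rho_k,\sigma_k\rangle\ge0$. From (4) and (5),
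$$\begin{aligned}
y_k-x_k&=\rho_k+\sigma_k/\tau_k,& y_{k+1}-x_k&=\rho_k-(\gamma_k-1)\sigma_k/\tau_k,\\
\nu_k+\mu_k&=\sigma_k+\tau_k\rho_k,& \nu_k+\mu_{k+1}&=\sigma_k-(\gamma_k-1)\tau_k\rho_k.
\end{aligned}\tag{6}$$
Since $\gamma_k\ge1$, convexity yields
$$\rho_k+t\sigma_k\in\mathcal P\quad(0\le t\le1/\tau_k),\qquad \sigma_k+t\rho_k\in\mathcal D\quad(0\le t\le\tau_k). \tag{7}$$

### 4.2 Enforcing the assumptions

Fix $\bar\gamma\in[1,2)$, an interval $[\tau_-,\tau_+]\subset(0,\infty)$ containing $\tau_0$, and a *budget* $\beta_k\ge0$. Let any rule, such as the spectral rule of [1], propose the next parameters. Clip the relaxation to $[1,\bar\gamma]$ and the penalty to
$$[\tau_-,\tau_+]\cap[\tau_k\exp(-\beta_k),\ \tau_k\exp\beta_k].$$
The $m$th window then lies in $[m,O(m^2)]$. Hence, for any $C>0$, the budget
$$\beta_k=\frac{C}{(k+2)\log(k+2)} \tag{8}$$
has $W_m(\beta)\to C\log2$ and enforces Assumption 1. This budget is not summable, and over-relaxation may continue forever. For PLQ problems, any budget tending to zero enforces Assumption 2.

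## 5. Proofs of convergence theorems

Define
$$R_\tau(w)=\tau\|e_\tau(w)\|^2,\qquad N_\tau(w,w')=\tau\|z_\tau(w)-z_\tau(w')\|^2,$$
$$\Phi_\tau(w)=R_\tau(w)-\tau\|\rho^\star\|^2-\|\sigma^\star\|^2/\tau .$$
We write $R_k,N_k,\Phi_k$ for their values along runs at time $k$, with $\tau=\tau_k$.

**Lemma 1.** Replacing $\tau$ by $\tau'$ multiplies $R_\tau$ and $N_\tau$ by at most $\max(\tau/\tau',\tau'/\tau)$. Two runs with the same parameters satisfy $R_{k+1}\le\kappa_kR_k$ and $N_{k+1}\le\kappa_kN_k$. If $S_k>S_m$, then
$$\min_{m\le j<k}\tau_j\|e_j-e_j'\|^2\le\frac{N_m}{S_k-S_m}\prod_{j=m}^{k-1}\kappa_j . \tag{9}$$

*Proof.* Let $\Delta$ denote differences between two states. Then $N_\tau=\tau\|\Delta y\|^2+2\langle\Delta y,\Delta\mu\rangle+\|\Delta\mu\|^2/\tau$. All three terms are nonnegative, which proves the first claim for $N$.

For $e=e_\tau(w)$ and $e'=e_{\tau'}(w)$, monotonicity of $\partial F$ gives $\langle\tau e-\tau'e',e'-e\rangle\ge0$. By Cauchy–Schwarz,
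$$(\|e'\|-\|e\|)(\tau'\|e'\|-\tau\|e\|)\le0.$$
So $\|e'\|$ lies between $\|e\|$ and $\tau\|e\|/\tau'$, which proves the claim for $R$.

For fixed $\tau$, adding the monotonicity inequalities of $\partial F$ and $\partial G$ gives
$$\langle\Delta e,\Delta z\rangle\ge\|\Delta e\|^2. \tag{10}$$
For consecutive states, $\Delta z=-\gamma_ke_k$, so (10) and $\gamma_k\le2$ give $\|e_{\tau_k}(w_{k+1})\|\le\|e_k\|$. Hence $R_{k+1}\le\kappa_kR_k$. For the two runs, (10) gives
$$N_{k+1}\le\kappa_k\big(N_k-\gamma_k(2-\gamma_k)\tau_k\|e_k-e'_k\|^2\big).$$
Divide by the accumulated product of the $\kappa_j$ and sum to obtain (9). ∎

Take any $\bar x,\bar y,\bar\nu,\bar\mu$ in the domains of $F,G,F^*,G^*$, respectively. Put $\bar\rho=\bar y-\bar x$ and $\bar\sigma=\bar\nu+\bar\mu$. For $\nu\in\partial F(x)$, the Fenchel–Young inequality gives
$$\langle x-\bar x,\nu-\bar\nu\rangle\ge\langle\bar x,\bar\nu\rangle-F(\bar x)-F^*(\bar\nu).$$
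Add the same inequality for $G$ and use (4). Every state then satisfies
$$\langle y-\bar y,\tau e-\bar\sigma\rangle+\langle\mu-\bar\mu,e-\bar\rho\rangle\ge\langle e-\bar\rho,\tau e-\bar\sigma\rangle-\Gamma, \tag{11}$$
where $\Gamma<\infty$ depends only on the four chosen points.

We also use a scaling. Replacing $F,G$ by $F(\cdot/\sqrt t),G(\cdot/\sqrt t)$ and each $\tau_k$ by $\tau_k/t$ multiplies $x,y,e,\rho$ by $\sqrt t$ and divides $\nu,\mu,\sigma$ by $\sqrt t$. It preserves $\Phi$, so any one penalty can be normalized to 1.

**Lemma 2.** We have $\langle\rho^\star,\sigma^\star\rangle=0$, and $\inf_w\Phi_\tau(w)=0$ for every $\tau>0$.

*Proof.* The projection inequalities are $\langle\rho^\star,\rho-\rho^\star\rangle\ge0$ on $\mathcal P$ and $\langle\sigma^\star,\sigma-\sigma^\star\rangle\ge0$ on $\mathcal D$. By the first, $\langle\rho^\star,\cdot\rangle$ is bounded above on $\operatorname{dom}F$ and below on $\operatorname{dom}G$. Hence $\operatorname{dom}F^*+\rho^\star\subset\operatorname{dom}F^*$ and $\operatorname{dom}G^*-\rho^\star\subset\operatorname{dom}G^*$. Thus $\sigma^\star\pm\rho^\star\in\mathcal D$, and the second inequality gives orthogonality.

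Normalize $\tau=1$. For any vector $f$, write $\tilde f=f-\rho^\star-\sigma^\star$. Then
$$\|f\|^2-\|\rho^\star\|^2-\|\sigma^\star\|^2=\|\tilde f\|^2+2\langle\tilde f,\rho^\star\rangle+2\langle\tilde f,\sigma^\star\rangle. \tag{12}$$
The second term on the right is nonnegative if $f\in\mathcal P$, and the third is nonnegative if $f\in\mathcal D$. Since $e\in\mathcal P\cap\mathcal D$, we have $\Phi_\tau\ge0$.

By (10), the map $z\mapsto e$ is continuous and monotone. Minty's theorem therefore gives, for each $t>0$, a state with $y+\mu=-te$. Monotonicity of $\partial G$ relative to a fixed state gives $\|(y,\mu)\|\le t\|e\|+O(1)$. Substituting in (11), we get
$$t\|e\|^2\le t\|e\|\,\|(\bar\rho,\bar\sigma)\|+O(1+\|e\|).$$
Thus $\limsup_{t\to\infty}\|e\|\le\|(\bar\rho,\bar\sigma)\|$. Finally, let $(\bar\rho,\bar\sigma)\to(\rho^\star,\sigma^\star)$. ∎

The next lemma is the main estimate. A penalty change can amplify the excess $\Phi_k$, but creates no additive error, even on an infeasible problem.

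**Lemma 3.** Every run satisfies
$$\tau_k\|\rho_k-\rho^\star\|^2+\|\sigma_k-\sigma^\star\|^2/\tau_k\le\Phi_k,\qquad \Phi_{k+1}\le\kappa_k^{13}\,\Phi_k .$$

*Proof.* Drop the index $k$ from $\rho,\sigma,\tau,\gamma,\kappa$. By (6),
$$\Phi_k=\tau(\|\rho\|^2-\|\rho^\star\|^2)+2\langle\rho,\sigma\rangle+(\|\sigma\|^2-\|\sigma^\star\|^2)/\tau. \tag{13}$$
By (7), $\rho\in\mathcal P$ and $\sigma\in\mathcal D$. So all three terms are nonnegative, and the projection inequalities give the first claim.

Normalize $\tau_{k+1}=1$. Let $f=\rho+\sigma$, and let $\Psi$ be the quantity (12) for this $f$. It equals (13) with $\tau$ replaced by 1. Therefore
$$\Psi\le\kappa\Phi_k,\qquad \|\rho-\rho^\star\|^2+\|\sigma-\sigma^\star\|^2\le\Psi,\qquad \|\tilde f\|\le\sqrt{2\Psi}.$$
Put $q=e_{k+1}-f$, $a=1+(\gamma-1)/\tau$ and $a'=1+(\gamma-1)\tau$. By (6), $x_k-x_{k+1}=q+a\sigma$ and $\nu_{k+1}-\nu_k=q+a'\rho$. Monotonicity of $\partial F$ and $\langle\rho,\sigma\rangle\ge0$ give
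$$\|q\|^2+a\langle q,\sigma\rangle+a'\langle q,\rho\rangle\le0.$$

Suppose $\tau\ge1$. Then $1\le a\le2$ and $\epsilon:=a'-a\in[0,2(\kappa-1)]$, so
$$\Phi_{k+1}-\Psi=\|q\|^2+2\langle q,f\rangle\le\tfrac2a\big(\|q\|^2+a\langle q,f\rangle\big)\le-\tfrac{2\epsilon}{a}\langle q,\rho\rangle .$$
By (7), $f\in\mathcal D$, so (12) gives $\langle\tilde f,\rho^\star\rangle\le\Psi/2$. Since $e_{k+1}\in\mathcal P\cap\mathcal D$, we also have $\langle\tilde e_{k+1},\rho^\star\rangle\ge0$ and $\|\tilde e_{k+1}\|^2\le\Phi_{k+1}$. Using $q=\tilde e_{k+1}-\tilde f$, we find
$$-\langle q,\rho\rangle\le\Psi/2+\|q\|\,\|\rho-\rho^\star\|\le2\Psi+\sqrt{\Phi_{k+1}\Psi}.$$
Hence $\Phi_{k+1}\le(1+4\epsilon)\Psi+2\epsilon\sqrt{\Phi_{k+1}\Psi}$. Completing the square gives
$$\sqrt{\Phi_{k+1}}\le(1+3\epsilon)\sqrt\Psi\le\kappa^6\sqrt\Psi,$$
which proves the claim.

If $\tau<1$, then (7) gives $f\in\mathcal P$. The same argument applies with $(\rho,\rho^\star,\mathcal P,a')$ and $(\sigma,\sigma^\star,\mathcal D,a)$ interchanged. ∎

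### 5.1 Convergence with adaptivity

**Theorem 1.** Under Assumption 1, for every problem (1) and every starting point,
$$\rho_k\to\rho^\star\qquad\text{and}\qquad\sigma_k\to\sigma^\star .$$
In particular, $r_k\to0$ and $d_k\to0$ if and only if $\rho^\star=\sigma^\star=0$.

*Proof.* Let $W=\sup_mW_m(\delta)$. The sum of the $\delta_j$ over any interval $[i,i^2]$ is at most $W$, so $\sum_{j<m}\delta_j=O(\log\log m)$. By Lemma 1, $\|e_m\|$ is at most a constant times a power of $\log m$. By (6) and $\langle\rho_j,\sigma_j\rangle\ge0$, we have $\|w_{j+1}-w_j\|=O(\|e_j\|)$. Hence
$$\|w_m\|=o(m^2). \tag{14}$$

Fix $\epsilon>0$. By Lemma 1, $\Phi_\tau(w)$ is continuous in $\tau$. Lemma 2 and compactness then give a finite set of states such that, for every $m$, one of them satisfies $\Phi_{\tau_m}<\epsilon$.

For large $k$, put $m=\lceil S_k^{1/4}\rceil$. The windows indexed by $m$ and $m^2$ cover $[m,k]$. Therefore
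$$\sum_{j=m}^{k}\delta_j\le2W,\qquad S_k-S_m\ge(m-1)^4-m.$$
Start a second run at time $m$, with the same parameters, from a state in the finite set with $\Phi'_m<\epsilon$. Lemma 3 gives $\Phi_j'\le\exp(26W)\epsilon$ on $[m,k]$. In particular, $R'_j$ is bounded there, uniformly in $k$.

By (14), $N_m=o(m^4)$. So (9) supplies $j\in[m,k)$ with $\|e_j-e_j'\|=o(1)$ as $k\to\infty$. For this index, $\Phi_j\le\Phi_j'+o(1)$. Applying Lemma 3 to the original run gives
$$\Phi_k\le\exp(26W)\Phi_j\le\exp(52W)\epsilon+o(1).$$
Thus $\Phi_k\to0$, and Lemma 3 gives both limits.

The set $\mathcal D$ is invariant under translation by $\ker A^T$, so $\sigma^\star\perp\ker A^T$. Hence $A^T\sigma^\star=0$ only if $\sigma^\star=0$. The last assertion now follows from (3). ∎

**Theorem 2.** Under Assumption 2, $\rho_k\to\rho^\star$ and $\sigma_k\to\sigma^\star$. If both limits vanish, then $r_k$, $d_k$, $Au_k$, $Bv_k$ and $\lambda_k$ converge R-linearly.

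*Proof.* Write $\pi_k=(\rho_k,\sigma_k)$. Call $\pi$ a *plateau* if there are $k_i\to\infty$ with $\pi_{k_i+j}\to\pi$ for every $j\ge0$.

*Step 1: limit runs.* Let $k_i\to\infty$ and $c_i>0$, with $R_{k_i}/c_i^2$ bounded. The change of variables
$$(x,\nu,y,\mu)\mapsto(x-y_{k_i},\ \nu+\mu_{k_i},\ y-y_{k_i},\ \mu-\mu_{k_i})/c_i$$
turns our run into a run for another convex pair $F_i,G_i$. By Lemma 1, the transformed iterate at time $k_i+j$ is bounded in $i$ for each $j\ge0$.

By Arzelà–Ascoli, the proximal maps of $F_i,G_i$ converge locally uniformly along a subsequence. Proximal maps are exactly the nonexpansive gradients of convex functions [16], so the limits are proximal maps of some $\bar F,\bar G$. A further subsequence gives a *limit run* for $\bar F,\bar G$, with constant penalty and
$$\bar\pi_j=\lim_i\pi_{k_i+j}/c_i.$$

This run satisfies Assumption 1. By Theorem 1, $\bar\pi_j$ tends to the least-norm element $\bar\pi^\star$ of $\bar{\mathcal P}\times\bar{\mathcal D}$, and $\bar\Phi_j$ decreases to zero. Lemma 3 therefore shows that
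$$\text{if }\bar R_j\text{ is constant, then }\bar\pi_j\text{ is constant.} \tag{15}$$

*Step 2: there are finitely many plateaus.* Convex PLQ functions are preserved by conjugation and affine composition, and their subdifferential graphs are finite unions of polyhedra [17, 10.22, 11.14, 12.30]. So the quadruples $(x_k,\nu_k,y_k,\mu_k)$ lie in finitely many *cells*, say $n$. Each cell is the product of a polyhedron in the graph of $\partial F$ and one in the graph of $\partial G$.

Fix a cell, and let $U_F,U_G$ be the direction spaces of its factors. Along a segment in the second factor, $G(y')-G(y)=\frac12\langle\mu+\mu',y'-y\rangle$. Summing around a triangle shows that the form $((s,t),(s',t'))\mapsto\langle s,t'\rangle$ is symmetric on $U_G$. It is positive semidefinite by monotonicity. The same holds on $U_F$.

Let $K=\{(s,t)\in U_G:(s,-t)\in U_F\}$, with coordinate projections $K_1,K_2$. We have $\langle s,t\rangle=0$ on $K$. By Cauchy–Schwarz for the two forms, $K_1$ is orthogonal to all second components of $U_F$ and $U_G$, and $K_2$ is orthogonal to all first components. Thus $K_1\perp K_2$, and the pair of orthogonal projections
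$$\pi^{\rm cell}=\big(\Pi_{K_2}(y-x),\ \Pi_{K_1}(\nu+\mu)\big)$$
is constant on the cell.

Suppose now that $\pi_{k_i+j}/c_i\to(\rho,\sigma)$ for all $j\ge0$. Pass to a subsequence on which the parameters converge, with $\tau_{k_i}\to\tau$. We may also assume that the iterates at times $k_i+j$ and $k_i+j'$ lie in one fixed cell, for fixed $0\le j<j'\le n$. Their difference, divided by $c_i$, tends to a nonzero multiple of $(\sigma/\tau,-\tau\rho,\sigma/\tau,\tau\rho)$. Hence $\sigma\in K_1$ and $\rho\in K_2$. By (6),
$$(\rho,\sigma)=\lim_i\pi^{\rm cell}/c_i . \tag{16}$$
Taking $c_i=1$ shows that there are at most $n$ plateaus.

*Step 3: boundedness.* We claim that there is an integer $J\ge2$ such that, for all large $k$,
$$R_k\notin[1/J,J]\quad\Longrightarrow\quad R_{k+J}\le(1-1/J)R_k. \tag{17}$$
Otherwise, for each $J=i$ choose a violating index $k_i\ge i$ so large that $\sum_{j=k_i}^{k_i+i}\delta_j\le1/i$. Lemma 1 gives $R_{k_i}>0$ and $R_{k_i+j}/R_{k_i}\to1$ for every $j\ge0$. Take $c_i=\sqrt{R_{k_i}}$. By (15), the limit run has a constant nonzero $\bar\pi_j$. This contradicts (16), because $|\log c_i|\to\infty$.

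By (17) and Lemma 1, eventually $R_{k+J}\le\max(R_k,2J)$. So $R_k$ is bounded. From now on we take $c_i=1$, and limit runs can be extracted for all $j\in\mathbb Z$.

*Step 4: convergence.* By a diagonal argument, the limit $\bar\pi^\star$ of any limit run is a plateau. Thus plateaus exist. Let $\pi$ be one of least norm, and suppose $\pi_k\not\to\pi$.

Choose $\epsilon>0$ so that the closed $\epsilon$-ball about $\pi$ contains no other plateau and $\pi_k$ lies outside it infinitely often. Take $k_i$ to be exit times following stays in this ball whose lengths tend to infinity. The resulting limit run satisfies
$$\|\bar\pi_j-\pi\|\le\epsilon\quad(j<0),\qquad\|\bar\pi_0-\pi\|\ge\epsilon .$$

The bounded monotone sequence $\bar R_j$ converges as $j\to-\infty$. By a diagonal argument, each cluster point of $\bar\pi_j$ as $j\to-\infty$ is therefore the initial value of a limit run with constant $R$. By (15) it is a plateau, so it equals $\pi$. In particular, $\pi\in\bar{\mathcal P}\times\bar{\mathcal D}$ by (7).

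The unique least-norm element $\bar\pi^\star$ of this set is also a plateau. Our choice of $\pi$ forces $\bar\pi^\star=\pi$, and so $\bar\Phi_j\to0$ as $j\to-\infty$. Since $\bar\Phi_j$ is nonnegative and nonincreasing, it vanishes identically. Then $\bar\pi_0=\pi$, a contradiction. Hence $\pi_k\to\pi=(\rho,\sigma)$, and $\rho\perp\sigma$ by Step 2.

*Step 5: the limit.* Summing the increments gives, along a subsequence, $y_k/k\to-a\sigma$ and $\mu_k/k\to-a'\rho$ for some $a,a'>0$. Divide (11) by $k$ and pass to the limit:
$$a\langle\sigma,\bar\sigma-\sigma\rangle+a'\langle\rho,\bar\rho-\rho\rangle\ge0 .$$
By closure, this holds for all $(\bar\rho,\bar\sigma)\in\mathcal P\times\mathcal D$, a set containing $(\rho,\sigma)$. Taking $\bar\sigma=\sigma$ gives $\rho=\rho^\star$, and taking $\bar\rho=\rho$ gives $\sigma=\sigma^\star$.

If both limits vanish, then $R_k\to0$, and (17) makes this convergence R-linear. The remaining claims follow from (3), (4) and $\|w_{k+1}-w_k\|=O(\|e_k\|)$. ∎

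### 5.2 Exactness of the safeguards

Our examples come from finite convex–concave functions $L$ on $\mathbb R^q\times\mathbb R^q$. In (1), take
$$h(\xi,\zeta)=\sup_\eta\{L(\xi,\eta)+\langle\eta,\zeta\rangle\},\quad g=0,\quad A=I,\quad Bv=-(v,0),\quad b=0 .$$
Then $h$ is closed, proper and convex, and both subproblems have unique solutions. The states are $y=(\xi,0)$, $\mu=(0,-\eta)$. Let $(\hat\xi,\hat\eta)$ be the proximal point of $(\xi,\eta)$, defined by
$$\alpha:=\tau(\xi-\hat\xi)\in\partial_\xi L(\hat\xi,\hat\eta),\qquad \alpha':=(\hat\eta-\eta)/\tau\in\partial_\eta L(\hat\xi,\hat\eta), \tag{18}$$
where $\partial_\eta$ is the superdifferential. The definition of $h$ gives $(\alpha,\hat\eta)\in\partial h(\hat\xi,-\alpha')$. Hence $e=(\alpha/\tau,\alpha')$, and (5) becomes
$$(\xi,\eta)\mapsto(1-\gamma)(\xi,\eta)+\gamma(\hat\xi,\hat\eta),\qquad \sigma=(\alpha,0),\quad\rho=(0,\alpha'). \tag{19}$$

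The *planar model* is $L(s,t)=\theta st$ with $\theta>0$. Here $h$ is the indicator of a line, so the problem is PLQ, and the origin is a saddle point. Put $Z_k=\sqrt{\tau_k}\,s_k+\mathrm i\,t_k/\sqrt{\tau_k}$. In these coordinates, (18) gives
$$\hat Z_k=\frac{Z_k}{1-\mathrm i\theta},\qquad R_k=\frac{\theta^2|Z_k|^2}{1+\theta^2}.$$
Before the penalty is updated, step $k$ multiplies $Z_k$ by $M_k=(1+\mathrm i(\gamma_k-1)\theta)/(1-\mathrm i\theta)$. This factor satisfies
$$\exp\big(-\gamma_k(2-\gamma_k)\theta^2\big)\le|M_k|^2\le1,\qquad\arctan\theta\le\arg M_k\le2\theta. \tag{20}$$

**Lemma 4.** Let $0<\theta\le1/100$, $0\le\Delta\le\theta$ and $H=\lceil14/\theta\rceil$. Suppose $\tau_k=1$ and $Z_k\ne0$. One can choose the next $H$ penalties in $[1,\exp(\Delta/\theta)]$, with $\tau_{k+H}=1$, so that over the block $k\le j<k+H$:

- $\delta_j\le\Delta$ and $H\Delta/100\le\sum_j\delta_j\le1/5$;
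- the change from $\tau_j$ to $\tau_{j+1}$ increases $\log|Z|^2$ by an amount in $[\delta_j/2,\delta_j]$.

*Proof.* Let $\phi_j=\arg(M_jZ_j)$. Adding $a$ to $\log\tau$ multiplies $|Z|^2$ by $\exp(a)\cos^2\phi_j+\exp(-a)\sin^2\phi_j$. This lies between $\exp(a\cos2\phi_j)$ and $\exp|a|$. The argument changes by at most $|a|/2$, since $d\phi/da=-\frac12\sin2\phi$. By (20), as long as $|a|\le\theta$, the phase advances by between $0.49\theta$ and $2.5\theta$ per step.

Put $J=\lfloor1/(10\theta)\rfloor$. Wait until $\phi_j\in[0,2.5\theta]$ modulo $\pi$, and use $a=\Delta$ for $J$ steps. During these steps $\cos2\phi_j\ge1/2$. Then wait until $\phi_j\in[\pi/2,\pi/2+2.5\theta]$ modulo $\pi$, and use $a=-\Delta$ for $J$ steps. During these steps $\cos2\phi_j\le-1/2$. At all other steps use $a=0$.

Each wait lasts at most $6.5/\theta$ steps, so the schedule fits in $H$ steps. Its total variation is $2J\Delta\in[H\Delta/100,1/5]$. ∎

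We next insert this resonance into a given problem by a perturbation that is small on a large ball. For $C\ge1$, let
$$\Omega_C=\{\xi\in\mathbb R^2:\ \xi^{(1)}>C(1+|\xi^{(2)}|)\}.$$
Call a finite convex–concave function on $\mathbb R^2\times\mathbb R^2$ *admissible* if it vanishes on $\Omega_C\times\Omega_C$ for some $C$. Finite sums of admissible functions are admissible.

**Lemma 5.** Suppose that $S_k\to\infty$, that $0\le\beta_k\le1/k$ is nonincreasing, and that $\sup_mW_m(\beta)=\infty$. Let $L^0$ be admissible, $k_0\ge0$ and $0<\epsilon<1$. There are an admissible $E$, an index $k_1>k_0$, and penalties in $[1,1+\epsilon]$ on $[k_0,k_1]$ such that:

1. $E$ is $\epsilon$-Lipschitz on the ball of radius $1/\epsilon$ about the origin;
2. $\tau_{k_0}=\tau_{k_1}=1$, and $\delta_k\le\beta_k$ for $k_0\le k<k_1$;
3. every run for $L^0+E$ with $\|w_{k_0}\|\le1/\epsilon$ has $\|e_{k_1}\|>1/\epsilon$.

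*Proof.* Let $L^0$ vanish on $\Omega_C\times\Omega_C$. Fix
$$\omega=\epsilon/(20C),\qquad\Lambda=4/\epsilon,\qquad Q=2\Lambda/\omega,\qquad a=6C\omega.$$
Each window is finite, so we can let $m\to\infty$ along a sequence with $W_m(\beta)\to\infty$. All statements below hold for large such $m$. Put
$$\theta=Q/m,\qquad c=\omega/\theta,\qquad T=2\Lambda/\theta.$$

*Step 1: a planar run.* Start the planar model at time $k_0$ from $s=t=-c$, and keep $\tau=1$ until time $m$. Then apply Lemma 4 repeatedly, with $\Delta=\beta_{m+iH}\le\theta/Q$ in block $i=1,2,\dots$. Stop at the first block endpoint $k_1$ with $\theta|Z_{k_1}|\ge\Lambda$. The penalties lie in $[1,\exp(1/Q)]\subset[1,1+\epsilon]$ and satisfy property 2.

To see that the process stops, let $n$ be the last index with $S_n\le m^2$. Since $\beta$ is nonincreasing, the blocks ending by time $n$ would have total variation at least
$$\frac{W_m(\beta)-H/m}{100}\ge\frac{W_m(\beta)-1}{100}.$$
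By (20), the loss in $\log|Z|^2$ up to time $n$ is at most $\theta^2m^2=Q^2$. Since $\theta|Z_{k_0}|=\sqrt2\,\omega$ and $W_m(\beta)\to\infty$, the process stops by time $n$.

A block raises $\log|Z|^2$ by at most $1/5$, so $\theta|Z_k|\le\exp(1/10)\Lambda$ throughout. Comparing gains and losses shows that the total variation used satisfies
$$V\le2Q^2+4\log(\Lambda/\omega). \tag{21}$$
This bound does not depend on $m$.

Continue with $\tau=1$ until the first $k_2$ with $S_{k_2}\ge S_{k_1}+m$. The additional loss is at most $\theta^2(m+1)=o(1)$. So the planar run has $\sqrt{R_{k_2}}\ge\Lambda-o(1)$.

For $k_0\le k\le k_2$, we have
$$|\hat s_k|,|\hat t_k|<T,\qquad |c+\hat s_k|,\ |c+\hat t_k|\le3\omega(k-k_0+1). \tag{22}$$
The first bound follows from the bound on $|Z_k|$ and $1\le\tau_k\le2$. For $k<m$, the second holds because each step has length at most $2\theta|Z_{k_0}|\le3\omega$. For $k\ge m\ge2k_0$, it follows from $c+T\le3\omega m/2$.

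*Step 2: the perturbation.* Choose $\ell>2C+4a(k_2+1)+1/\epsilon$ and define
$$\chi(\xi,s)=\max\{0,\ a(\ell-\xi^{(1)})+\theta T|\xi^{(2)}-c-s|\},$$
$$E(\xi,\eta)=\min_{|s|\le T}\max_{|t|\le T}\{\theta st+\chi(\xi,s)-\chi(\eta,t)\}.$$
The expression in the last braces is convex in $(\xi,s)$ and concave in $(\eta,t)$. Hence $E$ is finite and convex–concave. For large $C'$, $\chi(\cdot,0)$ vanishes on $\Omega_{C'}$. On $\Omega_{C'}\times\Omega_{C'}$, the pair $s=t=0$ is then a saddle point of value zero, so $E$ is admissible.

Let $U=\{\xi:\xi^{(1)}<\ell,\ |\xi^{(2)}-c|<T\}$. For $\xi,\eta\in U$, the pair $(s,t)=(\xi^{(2)}-c,\eta^{(2)}-c)$ is a saddle point, because the slopes of $\theta st$ are at most $\theta T$ in magnitude. Thus
$$E(\xi,\eta)=a(\eta^{(1)}-\xi^{(1)})+\theta(\xi^{(2)}-c)(\eta^{(2)}-c)\quad\text{on }U\times U. \tag{23}$$
The ball of radius $1/\epsilon$ lies in $U\times U$. On that ball, each of the four partial derivatives has magnitude at most $\max(a,\omega+\theta/\epsilon)\le\epsilon/2$. This proves property 1.

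*Step 3: comparison.* Run (19) for the polynomial in (23), starting from $\xi=\eta=(2C,0)$ at time $k_0$. Its second coordinates are those of the planar run, shifted by $c$. The first coordinates of its proximal point at time $k$ lie between $2C+\frac a2(k-k_0+1)$ and $2C+4a(k_2+1)$.

Since $a/2=3C\omega$, (22) places all these proximal points in the open set $(\Omega_C\cap U)^2$. There $L^0+E$ equals the polynomial. By (18), this sequence is also a run for $L^0+E$. Denote it by $w'_k$.

Let $w_k$ be any run for $L^0+E$ with $\|w_{k_0}\|\le1/\epsilon$. By Lemma 1 and (21), $N_{k_1}$ is bounded independently of $m$ and of this run. By (9), some $j\in[k_1,k_2)$ has $\|e_j-e_j'\|=O(m^{-1/2})$. Both residual norms are nonincreasing on $[k_1,k_2]$, so
$$\|e_{k_1}\|\ge\|e_j\|\ge\|e'_{k_2}\|-o(1)\ge\Lambda-o(1)>1/\epsilon.$$
This proves property 3. ∎

Fix a relaxation sequence $\gamma$ and a budget $\beta$. Call the pair *safe* for a class of problems if $(\rho_k,\sigma_k)\to(\rho^\star,\sigma^\star)$ for every problem in the class, every starting point, and every penalty sequence that is bounded away from $0$ and $\infty$ and satisfies $\delta_k\le\beta_k$.

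**Theorem 3.** Let $\gamma_k\in[1,2]$, and let $\beta_k\ge0$ be nonincreasing.

**(a)** The pair is safe for all convex problems if and only if
$$S_k\to\infty\qquad\text{and}\qquad\sup_mW_m(\beta)<\infty.$$
If only the second condition fails, there are a problem with $p=4$ and $\rho^\star=\sigma^\star=0$, and penalties $\tau_k\to1$ within the budget, for which $\limsup_k(\|r_k\|+\|d_k\|)=\infty$.

**(b)** If $\sup_k\gamma_k<2$, the pair is safe for all PLQ problems if and only if $\beta_k\to0$.

*Proof.* Theorems 1 and 2 give sufficiency.

For necessity in (b), suppose $\inf_k\beta_k>0$. Apply Lemma 4 repeatedly with $\Delta=\theta=\min(1/400,\inf_k\beta_k)$. Each block increases $\log|Z|^2$ by at least $H(\theta/200-\theta^2)>0$. So the residuals of the planar model are unbounded.

For (a), suppose first that $S_k$ is bounded. Run the planar model with constant penalty and $Z_0\neq0$. By (20), $R_k$ stays bounded away from zero.

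Now suppose $S_k\to\infty$ and $\sup_mW_m(\beta)=\infty$. The window sums remain unbounded when $\beta_k$ is replaced by $\min(\beta_k,1/k)$. This is clear if $k\beta_k$ is bounded. Otherwise, take indices $n$ with $n\beta_n\to\infty$ and put $m=\lceil\max(1/\beta_n,\sqrt n)\rceil$. The new budget equals $1/k$ on $[m,n]\subset[m,m^2]$, and its sum there is at least $\log(n/m)\to\infty$. We may therefore assume $\beta_k\le1/k$.

All runs below start at the origin at time $k_0=0$. Set $L_0=0$ and $\epsilon_1=1/2$. At stage $i$, apply Lemma 5 to $L_{i-1}$, $k_{i-1}$ and $\epsilon_i$. This gives $E_i$, $k_i$ and the penalties up to time $k_i$. Put $L_i=L_{i-1}+E_i$. By property 3 and condition (ii) below from the previous stage, the run for $L_i$ has $\|e_{k_i}\|>1/\epsilon_i$.

Choose $\epsilon_{i+1}\le\epsilon_i/2$ so small that the open ball $\mathcal B_i$ of radius $1/\epsilon_{i+1}$ about the origin has two properties:

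- (i) It meets an open set on which $L_i$ vanishes.
- (ii) After adding to $L_i$ any finite convex–concave function that is $2\epsilon_{i+1}$-Lipschitz on $\mathcal B_i$, the run satisfies $\|e_{k_i}\|>1/\epsilon_i$ and $w_{k_i}\in\mathcal B_i$.

To justify (ii), take the ball large enough to contain the finitely many iterates and proximal points involved. By (18), each of these proximal points is also the proximal point, for the perturbed function, of an input shifted by $O(\epsilon_{i+1})$. The proximal map is nonexpansive in the norm $(\tau\|\xi\|^2+\|\eta\|^2/\tau)^{1/2}$. By induction, the iterates and residuals up to time $k_i$ change by $O(\epsilon_{i+1})$, uniformly over such perturbations.

The series $L=\sum_i(E_i-E_i(0))$ converges locally uniformly to a finite convex–concave function. Its tail $L-L_i$ is convex–concave and $2\epsilon_{i+1}$-Lipschitz on $\mathcal B_i$. By (ii), the run for $L$ has $\|e_{k_i}\|\to\infty$, while $\tau_k\to1$. By (3) and (19), $\|r_k\|+\|d_k\|$ is unbounded.

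By (i), $L$ has points with arbitrarily small pairs $(\alpha,\alpha')$ of sub- and supergradients. Each such pair arises in (18) from some state. Thus (7) and (19) give $\rho^\star=\sigma^\star=0$. ∎

In particular, every nonincreasing budget with $\beta_k\,k\log k\to\infty$ is unsafe for general convex problems, so (8) has the optimal order. The threshold also depends on the relaxation. For $\gamma_k=2-1/(k+1)$ we have $S_k=2\log k+O(1)$. Summable budgets then remain safe, but (8) does not.

## 6. Applications

**Elastic net, quadratic programs, SVMs and total variation.** The standard splittings of these problems, as studied in [1] with the $\ell_1$ form of total variation, are PLQ. By Theorem 2, the safeguard of Section 4.2 gives linear convergence on solvable instances with any vanishing budget, such as $C/\log(k+2)$. The safeguard of [1] limits relative penalty increases to $C/k^2$.

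**Logistic regression and low-rank models.** Theorem 1 applies with the budget (8). It also covers unregularized consensus logistic regression on separable data. That problem has no minimizer, but it is primal and dual feasible, so its residuals vanish.

**Infeasibility detection.** The limit $\rho^\star$ satisfies $\langle\rho^\star,b-Au-Bv\rangle\ge\|\rho^\star\|^2$ on $\operatorname{dom}h\times\operatorname{dom}g$. A nonzero $\rho^\star$ therefore certifies primal infeasibility. In the same way, a nonzero $\sigma^\star$ certifies dual infeasibility. Both certificates are obtained without freezing either parameter.

## 7. Conclusion

Residual convergence of adaptive relaxed ADMM does not need a saddle point, summable penalty changes, or vanishing over-relaxation. Among nonincreasing budgets, a window condition characterizes safety on all convex problems. With relaxation bounded away from 2, convergence of the budget to zero characterizes safety on PLQ problems. The necessity in Theorem 3(a) concerns the class of all convex problems, and we do not claim it for the smaller class with saddle points.
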